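# ON A NECESSARY AND SUFFICIENT CONDITION FOR A REGULAR TRAINER TO LEARN FINITE PATTERNS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A threshold organ learns by adding to its state a multiple of each stimulus shown to it. The multiple is chosen by a trainer, who sees only the class of the stimulus and the organ's response. Horibe [4] asked which trainers bring the organ to a correct classification from every initial state, and whether the state converges. He examined Widrow's linear trainers, through the mean and the standard deviation of the state.

We answer both questions for the trainers called *regular* below. These treat the two classes alike, so that the correction is a function $\varphi(m)$, the *gain*, of the margin $m$ of the stimulus. The gain is locally Lipschitz and monotone near $\pm\infty$, and one degenerate shape is excluded (assumption 3). If $\varphi=-\ell'$, the process is stochastic gradient descent with constant step for the loss $\ell$. We require neither convexity of $\ell$ nor smallness of the step.

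Let the stimuli be drawn independently. We prove that a regular trainer almost surely ends by classifying every separable finite set of real vectors, for all positive sampling probabilities and all initial states, if and only if the following conditions hold as $s\to+\infty$:

(A) $\varphi\ge0$ everywhere, $\varphi>0$ on $(-\infty,0]$, and $\varphi(s)\to0$.

(B) $\liminf \varphi(-s)/s=0$.

(C) $\liminf \varphi(s)/\varphi(-Ks)=0$ for every $K\ge1$.

(D) $\varphi(s)/\varphi\big(K\varphi(s)\log s\big)\to0$ for every $K>0$.

For ordinary gradient descent the exact condition is (A), (B), (C). In both cases a regular trainer which fails does so on at most three stimuli in the plane.

For a successful regular trainer with positive gain the state tends to infinity. We show that its direction converges for all sets of stimuli exactly when the gain is regularly or rapidly varying at $+\infty$. The limit then maximizes a power mean of the margins, so no other rule for selecting a solution can arise.

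The main difficulty is that the loss may increase when the step is large. Section 5 replaces the decrease of the loss by a deterministic argument showing that margins which have all become large remain large.

## 2. Formulation and definitions.

Let $F$ be a finite set of stimuli in a Euclidean space, with a classification $\xi:F\to\{1,-1\}$. As in [4], a trainer $\tau$ changes the state by

$$w_{t+1}=w_t+\tau(\xi(x_t),w_t'x_t)\,x_t .$$

We take the threshold to be $0$. If the stimuli have a constant component $1$, any other threshold is absorbed in $w_0$.

ASSUMPTION 1. $\tau(-1,-v)=-\tau(1,v)$ for all $v$.

Put $\varphi(m)=\tau(1,m)$, and replace each stimulus $x$ by $y=\xi(x)x$. The number $w'y$ is the *margin* of $y$, and we write $m_t(y)=w_t'y$.

DEFINITION 1. A *problem* is a finite set $Y$ of stimuli with probabilities $p(y)>0$, whose *solution space* $S=\{w;\ w'y>0\text{ for all }y\in Y\}$ is not empty.

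DEFINITION 2. Let $y^{(0)},y^{(1)},\dots$ be independent with law $p$. The *random process* and the *batch process* are given respectively by

$$w_{t+1}=w_t+\varphi(m_t(y^{(t)}))\,y^{(t)},\qquad w_{t+1}=w_t+\sum_y p(y)\varphi(m_t(y))\,y .$$

DEFINITION 3. A process *succeeds* on a problem if, for every $w_0$, almost surely $w_t\in S$ for all large $t$. Otherwise it *fails*. It is *successful* if it succeeds on every problem.

Multiplying all stimuli by $R$ has the same effect on the margins as replacing $\varphi$ by $R^2\varphi$. Hence a successful process is successful with every constant step. This replacement does not affect conditions (A)–(D).

ASSUMPTION 2. $\varphi$ is locally Lipschitz, and for some $m_0>0$ it is monotone on each of $(-\infty,-m_0]$ and $[m_0,\infty)$.

ASSUMPTION 3. If $\varphi\ge0$ everywhere and $\varphi(s)>0$ for all large $s$, then $\varphi$ has no zero in $(0,\infty)$.

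A trainer satisfying assumptions 1–3 is called *regular*, and all trainers below are regular. A gain satisfying (A) is then either *positive* everywhere, or *terminating*, that is, zero for all large margins. Under (A) we put $G=\sup_{m\ge0}\varphi(m)$.

The gains excluded by assumption 3 can halt on a single stimulus without minimizing their loss. We do not decide which of them are successful. Our sufficiency results include the binary codes of [4], while the counterexamples use real vectors.

## 3. Examples and earlier results.

The classical successful rules are the perceptron [8], whose gain is discontinuous, and the relaxation method with its bound $2$ on the relaxation factor [6]. Brady, Raghavan and Slawny [3] found separable sets on which descent on a squared error fails. Wittner and Denker [13] and Sontag and Sussmann [10] gave sufficient conditions for descent in continuous time.

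Nacson, Srebro and Soudry [7] treated the random process for smooth decreasing losses whose gain stays away from zero at $-\infty$, with a step that is small in terms of the data. Large steps have been treated for the logistic loss [15] and for families of convex losses [14], [1]. Divergence for the exponential loss appears in [15].

Theorem 2 below decides the following cases.

(a) Widrow's gain $1-\alpha m$, $\alpha>0$, and the gain $1$ of forced learning violate (A). With the one-sided gain $\max(1-\alpha m,0)$, the random process succeeds on all problems with stimuli of length at most $R$ if and only if $\alpha R^2\le2$.

(b) The logistic gain $1/(1+e^m)$ satisfies all four conditions. The gain $e^{-m}$ violates (B).

(c) Every regular even gain, such as that of the sigmoid loss, violates (A) or (C). A bounded loss can nevertheless succeed, as the gain $1/((1+m^2)(1+e^m))$ shows.

(d) A positive regular gain with $\varphi(s)\asymp s^{-a}$ and $\varphi(-s)\asymp s^{-b}$ is successful if and only if $a>0$ and $-1<b<a$.

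(e) Under (A), condition (D) holds whenever $\varphi(s)\log s$ is bounded, but it is not automatic. Put $e_1=1$, $e_{j+1}=\exp e_j$. Let $\varphi=1$ on $(-\infty,1]$ and $\varphi(e_j)=1/j$, with linear interpolation. For $e_j\le s\le e_{j+1}$ and large $j$ we have $\varphi(s)\log s\ge e_{j-2}$, so (D) fails. For this smooth convex loss the batch process is successful, and the random process is not, however small the step.

## 4. Necessity of the conditions.

In this section $m_i$ and $p_i$ denote the margin and the probability of a stimulus $y_i$. Two linearly independent stimuli always form a problem, and their initial margins can be prescribed.

LEMMA 1. *Unless $\varphi>0$ on $(-\infty,0]$ and $\varphi\ge0$ everywhere, both processes fail on a problem with at most three plane stimuli of length at most $1$.*

*Proof.* If $\varphi$ has a zero in $(-\infty,0]$, or is negative throughout this half-line, one stimulus suffices. Suppose therefore that $\varphi>0$ there and that $\varphi$ takes a negative value.

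Let $b>0$ be the first zero of $\varphi$. Choose $\bar c>c\ge b$ with $\varphi(c)=0$ and $\varphi<0$ on $(c,\bar c]$. Put $\beta=(\bar c-c)/(1+b)$ and $\alpha=(c+\beta)/b$, and take

$$y_1=\eta(1,0),\qquad y_2=\eta(0,1),\qquad y_3=\eta(\alpha,\beta).$$

In the coordinates $z=\eta w$ consider the right triangle

$$z_1\le b,\qquad z_2\le b,\qquad \alpha z_1+\beta z_2\ge c .$$

On it $c\le m_3\le\bar c$. Each stimulus moves $z$ perpendicularly towards the corresponding side. For small $\eta$ the move does not cross that side, by the Lipschitz condition. The triangle has no obtuse angle, so it is invariant.

Show $y_1$ and $y_3$ alternately. Then $z_2$ is non-increasing and bounded, so the moves caused by $y_3$ have finite total length. Since $z_1$ is bounded, so do those caused by $y_1$. Hence $z$ converges to a point where both gains vanish, which must be the vertex $(b,-1)$. By Dini's theorem $z_2\to-1$ uniformly on the triangle. Thus one fixed finite sequence of stimuli carries the whole triangle into $z_2<0$. Almost surely this sequence occurs infinitely often.

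A batch step is a convex combination of the three moves, so it also preserves the triangle. For the probabilities $(1/2,0,1/2)$ the same argument gives a number of steps which carries the triangle into $z_2<0$. By compactness this remains true for nearby positive probabilities. q.e.d.

LEMMA 2. *If $\varphi$ is positive everywhere and does not tend to $0$ at $+\infty$, both processes fail on a problem with three plane stimuli of length at most $4$.*

*Proof.* By assumption 2 there are $\delta,C>0$ with $\delta\le\varphi(m)\le C\varphi(\bar m)$ whenever $0\le m\le\bar m$. Take unit vectors with $y_1'y_2=-1/2$, and put $y_3=4y_1+y_2$, so that $y_3'y_2=-1$. Let $p_3=2Cp_2$.

In $S$ we have $m_3\ge m_2>0$. Hence the mean increment of $m_2$ is at most

$$p_2\varphi(m_2)-p_3\varphi(m_3)\le-p_3\delta/2 .$$

The batch process therefore cannot remain in $S$.

For the random process, the same bound holds for the mean increment of $\max(m_2,0)$ on the set $S_1=\{w\in S;\ \varphi(m_3)<m_2\}$. So the process leaves $S_1$ almost surely, from any state. From $S\setminus S_1$ the stimulus $y_3$ leads out of $S$. Consequently $w_t\notin S$ infinitely often, almost surely. q.e.d.

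By assumption 3, these two lemmas show that (A) is necessary. We assume (A) from now on.

LEMMA 3. *Suppose that $\liminf\varphi(-s)/s>2$. Then there are two unit stimuli on which the random process with gain $\varphi$ and the batch process with gain $2\varphi$ both fail.*

*Proof.* Let $\varphi(-s)\ge\lambda s$ for $s\ge s_0$, where $\lambda>2$. Choose $1<\kappa<\lambda-1$, and then $\beta<1$ so near $1$ that

$$\lambda\beta>\kappa+1,\qquad \lambda(\kappa\beta-1)>\kappa^2-1 .$$

Take $y_1'y_2=-\beta$ and $p_1=p_2=1/2$. Let $\Omega$ be the set of states at which, for one of the two numberings of the stimuli,

$$m_1=-s\le-s_0,\qquad s\le m_2\le\kappa s .$$

At such a state either process adds $g_1y_1+g_2y_2$, where $0\le g_2\le G$, and $g_1=0$ or $g_1\ge\lambda s$. The sum $m_1+m_2$ does not decrease, so it remains non-negative.

If $g_1=0$, the state remains in $\Omega$ because $\kappa\beta>1$. If $g_1\ge\lambda s$ and $s_0$ is large enough, the new margins satisfy

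$$-\tilde m_2\ge\beta g_1-\kappa s-G\ge s,\qquad \tilde m_1\le g_1-s\le\kappa(\beta g_1-\kappa s-G).$$

The new state is then in $\Omega$ with the numbering reversed. Thus $\Omega$ is invariant, and it does not meet $S$. q.e.d.

LEMMA 4. *If* (C) *is false, both processes fail on a problem with two stimuli of length at most $1$.*

*Proof.* There are $K\ge1$, $C>0$ and $s_0\ge m_0$ such that $\varphi(-Ks)\le C\varphi(s)$ and $\varphi(s)\le1$ for $s\ge s_0$. In particular $\varphi(-s)$ decreases to $0$ for $s\ge m_0$. Put

$$\beta=\frac1{4K},\quad y_1=(\beta,-\beta),\quad y_2=(0,1),\quad X=m_1-s_0,\quad X^*=-m_2-Km_1 .$$

Suppose that $X,X^*\ge0$, and write $g=\varphi(m_1)\le1$. Then $m_2<0$ and $\varphi(m_2)\le Cg$. The stimulus $y_1$ raises each of $X,X^*$ by at least $2\beta^2g$, and $y_2$ lowers each by at most $Cg$. Choose $p_2$ so small that

$$p_1e^{-2\beta^2g}+p_2e^{Cg}\le1$$

for $g=1$. By convexity the inequality holds for $0\le g\le1$.

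It follows that $e^{-X}+e^{-X^*}$, stopped when $X$ or $X^*$ becomes negative, is a positive supermartingale. Starting from $X=X^*=1$, it is stopped with probability at most $2/e<1$. In the batch process the increments of $X$ and $X^*$ are non-negative, by Jensen's inequality. q.e.d.

LEMMA 5. *If* (D) *is false, the random process fails on a problem with two unit stimuli.*

*Proof.* A terminating gain satisfies (D), so $\varphi$ is positive. There are $K,C>0$ and arbitrarily large $s$ such that

$$\varphi(b)\le Ch,\qquad\text{where } h=\varphi(s),\quad b=Kh\log s .$$

Along these $s$ we have $\varphi(b)\to0$, hence $b\to\infty$. For large such $s$, therefore, $\varphi\le Ch$ on $[b,\infty)$ and $\varphi\ge h$ on $[0,s]$.

Take $y_1'y_2=-1/2$. Put $X_t=-1/2$ if $y_1$ is shown at time $t$, and $X_t=C$ otherwise. Choose $p_2$ so small that $Ee^{X_t}\le1$ and $p_1^{8K+8}\ge e^{-1/2}$. Almost surely the following statements hold for all large $n$:

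(i) Every sum of consecutive $X_t$ with $t<n$ is at most $4\log n$.

(ii) In $[n/2,n)$ the stimulus $y_1$ is shown at least $(8K+8)\log n$ times in succession.

Indeed (i) fails with probability at most $n^2\cdot n^{-4}$. By considering disjoint blocks, (ii) fails with probability at most $\exp(-c\sqrt n/\log n)$ for some $c>0$. Both bounds are summable.

Suppose that, on such a sequence, $w_t\in S$ for all $t\ge t_0$. Take a large $s$ as above and $n=\lceil\sqrt s\,\rceil$. After time $t_0$ a margin changes by at most $G$ in each step, so $0<m_1\le s$ on $[t_0,n]$. On this interval $y_1$ lowers $m_2$ by at least $h/2$, and the increment of $m_2$ is at most $hX_t$ whenever $m_2\ge b$.

We may suppose that $b$ exceeds both $G$ and the value of $m_2$ at $t_0$. Looking back to the last time at which $m_2\le b$, we obtain from (i)

$$m_2\le b+G+4h\log n\le(4K+4)h\log n\qquad\text{on }[t_0,n].$$

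The run in (ii) then makes $m_2\le0$, a contradiction. q.e.d.

## 5. Persistence of large margins.

We normalize the stimuli so that $\|y\|\le1$. Fix $u$ with $u'y\ge1$ for all $y\in Y$. Put $U=\|u\|\ge1$, and let $N$ be the number of stimuli.

It is convenient to treat all orders of presentation together. A *schedule* is a family of weights $\omega_t(y)\ge0$ with $\sum_y\omega_t(y)\le1$. It defines the process

$$w_{t+1}=w_t+\sum_y g_t(y)\,y,\qquad g_t(y)=\omega_t(y)\varphi(m_t(y)).$$

Let $0<q\le1$. The schedule is *$(q,L)$-fair* on an interval if every block of $L$ consecutive times in it gives each stimulus total weight at least $qL$. We put

$$\Lambda=30U^2/q .$$

The *work* between the times $\sigma$ and $t$ is $W(\sigma,t)=\sum_{\sigma\le n<t}\sum_y g_n(y)$. The two inequalities of the perceptron argument [8] take the form

$$W(\sigma,t)/U\le\|w_t-w_\sigma\|\le W(\sigma,t), \tag{1}$$

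$$\|w_{n+1}-z\|^2-\|w_n-z\|^2\le\sum_y g_n(y)\big[2(w_n-z)'y+\varphi(m_n(y))\big]. \tag{2}$$

The left side of (1) follows by multiplication with $u$. Inequality (2) holds for every $z$, because $(\sum\omega\varphi)^2\le\sum\omega\varphi^2$.

In lemmas 6–8 the schedule is $(q,L)$-fair on $[t_0,t_1]$. We first treat a gain which falls steeply at some level.

LEMMA 6. *Let $H>0$ and $d=M/\Lambda\ge G+\Lambda HL$. Suppose that $\varphi\le H$ on $[M,\infty)$ and $\varphi\ge\Lambda H$ on $[0,M-d]$. If all margins are at least $M-2d$ at time $t_0$, they are at least $M/2$ throughout $[t_0,t_1]$.*

*Proof.* Otherwise let $t$ be the first time at which a margin is below $M/2$. Let $\sigma<t$ be the last time at which all margins are at least $M-2d$. Then

$$W:=W(\sigma,t)\ge M/2-2d\ge13U^2d .$$

Divide the times $\sigma+1,\dots,t-1$ into blocks of length $L$ and a shorter remainder. At the beginning of each block some margin is below $M-2d$. Either it exceeds $M-d$ during the block, which requires work at least $d$, or its gain is at least $\Lambda H$ throughout the block. In both cases the work of the block is at least $q\Lambda HL$. Therefore

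$$H(t-\sigma)\le HL+W/(30U^2).$$

Sum (2) over $\sigma\le n<t$, with $z=w_\sigma$. In the terms with $m_n(y)<M$ we have $(w_n-w_\sigma)'y\le2d$. In the other terms this product is at most $W$, and the sum of their $g_n(y)$ is at most $H(t-\sigma)$. By (1),

$$W^2/U^2\le W(4d+G)+2W\big(HL+W/(30U^2)\big).$$

Since $G+2HL\le d$, this gives $W\le6U^2d$, a contradiction. q.e.d.

For a gain which falls gradually, we count the stimuli lying below each of a sequence of levels.

LEMMA 7. *Let $a_1>b_1>a_2>\dots>b_N>a_{N+1}>0$ and $H_1,\dots,H_N>0$. Suppose that, for $1\le j\le N$,*

$$\varphi\le H_j\text{ on }[a_j,\infty),\qquad \varphi\ge\Lambda H_j\text{ on }[0,b_j],\qquad b_j\ge\Lambda(a_{j+1}+G+H_jL).$$

*If all margins are at least $a_1$ at time $t_0$, they are at least $a_{N+1}$ throughout $[t_0,t_1]$.*

*Proof.* We claim that at every time, and for every $j\le N+1$, at most $N+1-j$ stimuli have margin below $a_j$. The case $j=N+1$ is the lemma, and the case $j=1$ is trivial.

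Let $t$ be the first time at which the claim is false. For some $1\le j\le N$ there is a set $J$ of $N+1-j$ stimuli with margins below $a_{j+1}$ at time $t$. Let $\sigma\geq t_0$ be the least time such that all margins in $J$ are at most $b_j$ throughout $[\sigma,t]$. Then $\sigma>t_0$, and one of these margins exceeds $b_j$ at time $\sigma-1$. Before time $t$ all margins are positive, so a step changes a margin by at most $G$. Hence

$$W:=W(\sigma,t)\ge b_j-G-a_{j+1}\ge b_j/2 .$$

At the times $\sigma,\dots,t-1$ the claim holds, and the members of $J$ already occupy all the permitted places below $a_j$. The other stimuli therefore have gain at most $H_j$, while those of $J$ have gain at least $\Lambda H_j$. Every block of $L$ of these times has work at least $q\Lambda H_jL$. The work $W^*$ done by stimuli outside $J$ thus satisfies

$$W^*\le H_j(t-\sigma)\le H_jL+W/(30U^2).$$

Put $\Delta=w_t-w_\sigma$. We have $\Delta'y\le a_{j+1}$ for $y\in J$, and $\Delta'y\le W$ for every $y$. Consequently

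$$W^2/U^2\le\|\Delta\|^2=\sum_{\sigma\le n<t}\sum_y g_n(y)\,\Delta'y\le Wa_{j+1}+WW^* .$$

This gives $W\le2U^2(a_{j+1}+H_jL)\le b_j/15$, a contradiction. q.e.d.

One of these two lemmas always applies. Let $\varphi$ be positive, and put $H_*=\min_{[0,m_0]}\varphi$. For $0<H<H_*$, let $M(H)$ be the least $m\ge0$ with $\varphi(m)=H$. Then $\varphi\ge H$ on $[0,M(H)]$ and $\varphi\le H$ on $[M(H),\infty)$. Moreover $M(H)$ increases to infinity as $H$ decreases to $0$.

Fix an integer $k\ge2$ with $(1-1/\Lambda)^{k-1}\le1/(2\Lambda)$, and put $I=(N+1)k$.

LEMMA 8. *Let $h>0$ and $M_i=M(\Lambda^ih)$ for $1\le i\le I$, where*

$$\Lambda^Ih<H_*,\qquad M_I\ge2\Lambda(G+\Lambda^IhL). \tag{3}$$

*If all margins are at least $(1-1/\Lambda)M_1$ at time $t_0$, they are at least $M_I/2$ throughout $[t_0,t_1]$.*

*Proof.* If $M_{i+1}\ge(1-1/\Lambda)M_i$ for some $i<I$, apply lemma 6 with $M=M_i$ and $H=\Lambda^ih$.

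Otherwise apply lemma 7 with $a_j=M_{jk}$, $b_j=M_{jk+1}$ and $H_j=\Lambda^{jk}h$. Here $a_1\le(1-1/\Lambda)M_1$. The choice of $k$ gives $\Lambda a_{j+1}\le b_j/2$, and (3) gives $\Lambda(G+H_jL)\le b_j/2$. q.e.d.

## 6. Sufficiency of the conditions.

We keep the notation of section 5. We assume (A) and (C), and either (B) or

(B\*) $\limsup_{s\to\infty}\varphi(-s)/s\le2$.

We call the schedule *admissible* if it is $(q,L_T)$-fair on $[0,2T]$ for all large integers $T$, where either $L_T$ is bounded, or $L_T=O(\log T)$ and (D) holds.

Put $r_t=\|w_0\|+W(0,t)$ and $\varepsilon=1/(8U^2)$. All margins up to time $t$ lie in $[-r_t,r_t]$.

LEMMA 9. *There are arbitrarily large $\rho>\|w_0\|$ with the following property. If $r_T\ge\rho$, and all margins before time $T$ are at least $-\rho$, then*

$$r_T/T\le3U^2\varphi(\varepsilon r_T)\le\Lambda^{-1}\min_{[-\rho,0]}\varphi . \tag{4}$$

*Proof.* Put $\psi(\rho)=\sup_{m\ge-\rho}\big(\varphi(m)+2\min(m,0)\big)$. There is a sequence $\rho\to\infty$ along which

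$$\psi(\rho)/\rho\to0,\qquad \varphi(\varepsilon\rho)\big/\min_{[-\rho,0]}\varphi\to0 .$$

Suppose first that $\inf_{m\le0}\varphi(m)>0$. The second relation then follows from (A). The first follows directly from (B\*). It also follows from (B), since $\psi(\rho)\le\varphi(-\rho)+\text{const}$ by assumption 2.

If instead the infimum is $0$, then $\varphi(-s)$ ultimately decreases to $0$. In this case $\psi$ is bounded, and the second relation follows from (C) with $K=1/\varepsilon$.

The second inequality of (4) holds for large $\rho$ in this sequence. For the first, write $r=r_T$ and sum (2) with $z=0$, separating the terms with margin greater than $\varepsilon r$. We obtain

$$\|w_T\|^2\le\|w_0\|^2+r\psi(\rho)+2\varepsilon r^2+2rT\varphi(\varepsilon r).$$

By (1), $\|w_T\|\ge r/U-2\|w_0\|$. Hence

$$\big(3/4-o(1)\big)\,r^2/U^2\le2rT\varphi(\varepsilon r),$$

uniformly for $r\ge\rho$ as $\rho\to\infty$ along the sequence. q.e.d.

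LEMMA 10. *Let $\varphi$ be positive and the schedule admissible. Then* (3) *holds for all large $T$, with $L=L_T$ and*

$$h=h_T:=8U^2\big(\varphi(\sqrt T)+1/\sqrt T\big).$$

*Proof.* Since $h_T\to0$, we have $M_I\to\infty$. It suffices to prove $M_I\ge4\Lambda^{I+1}h_TL_T$ for those large $T$ with $h_TL_T\ge1$.

Such $T$ occur only if $L_T$ is unbounded, so that (D) holds, and only if $\varphi(s)\ge1/s$, where $s=\sqrt T$. For a constant $K$ independent of $T$ we then have

$$\Lambda^Ih_T\le K\varphi(s),\qquad 4\Lambda^{I+1}h_TL_T\le K\varphi(s)\log s .$$

By (D), the gain at the point $K\varphi(s)\log s$ exceeds $K\varphi(s)$ for large $s$. This point therefore lies to the left of $M_I$. q.e.d.

Now let the schedule be admissible. Every stimulus then has infinite total weight.

(a) *The case of bounded $r_t$.* By (1), $w_t$ converges to some $w$. Since the total work is finite, $\varphi(w'y)=0$ for every $y$. Hence $w\in S$, and $\varphi$ is terminating.

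(b) *The case of unbounded $r_t$.* Take $\rho$ from lemma 9, and let $T_0$ be the first time with $r_{T_0}\ge\rho$. Then (4) holds for $T=T_0$. As $\rho$ is arbitrarily large, this shows that $\varphi$ is not terminating, hence positive. Fix $\rho$ so large that, for all $T\ge T_0$, the fairness condition and lemma 10 apply, and $[T/2,T)$ contains at least $T/(3L_T)$ disjoint blocks of length $L_T$.

We prove successively, for $T=T_0,2T_0,4T_0,\dots$, that

$$m_t(y)\ge\tfrac12M(\Lambda^Ih_T)\qquad\text{for all }y\in Y\text{ and }T\le t\le2T. \tag{5}$$

By the definition of $T_0$ and the preceding stages, all margins before time $T$ are at least $-\rho$. Thus (4) holds. Distinguishing the cases $\varepsilon r_T\ge\sqrt T$ and $\varepsilon r_T<\sqrt T$, we find $r_T/T\le h_T$. By averaging, and then by (3), some block in $[T/2,T)$ has work at most

$$3L_T\,r_T/T\le M_1/\Lambda .$$

Suppose that a stimulus has margin below $(1-1/\Lambda)M_1$ at the beginning $t_0$ of this block. Its margin then stays below $M_1$ during the block. Whenever the margin is non-negative, its gain is at least $\Lambda h_T\ge\Lambda r_T/T$. Whenever the margin is negative, its gain is at least $\Lambda r_T/T$ by (4). By fairness the work of the block is at least $30L_T\,r_T/T$, a contradiction.

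Lemma 8 therefore applies on $[t_0,2T]$ and proves (5). The right side of (5) tends to infinity, and we have obtained:

THEOREM 1. *Let a regular trainer satisfy* (A), (C), *and either* (B) *or* (B\*). *Consider a problem with stimuli of length at most $1$, an admissible schedule, and any initial state. If the gain is terminating, $w_t$ converges to a point of $S$. If the gain is positive, every margin tends to $+\infty$.*

The batch process is fair with $L=1$ and $q=\min p$. Repeated passes through $Y$, each in an arbitrary order, are fair with $L=2N$ and $q=1/(2N)$. Thus (D) is not needed for cyclic or reshuffled presentation.

For the random process, put $q=\frac12\min p$ and $L_T=\lceil16q^{-1}\log T\rceil$. By Chernoff's bound, a given block shows a given stimulus fewer than $qL_T$ times with probability at most $e^{-qL_T/4}\le T^{-4}$. By the Borel–Cantelli lemma, under (D) the schedule is almost surely admissible.

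We combine theorem 1 with section 4, using the change of scale of section 2. If (B) is false, lemma 3 applies to a multiple of $\varphi$. If the stimuli are restricted to length at most $R$, we apply theorem 1 and lemma 3 to $R^2\varphi$, and lemmas 1, 2, 4, 5 to $(R/4)^2\varphi$. This gives the main result.

THEOREM 2. *Let the trainer be regular.*

(I) *The random process is successful if and only if* (A), (B), (C), (D) *hold.*

(II) *The batch process is successful if and only if* (A), (B), (C) *hold.*

(III) *Suppose that $\lambda=\lim_{s\to\infty}\varphi(-s)/s$ exists, finite or not, and let $R>0$. The random process succeeds on every problem with stimuli of length at most $R$ if and only if* (A), (C), (D) *hold and $\lambda R^2\le2$.*

*In each case, if the conditions are violated, failure occurs on a problem with at most three stimuli in the plane.*

## 7. Limiting direction of $w_t$.

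Consider either process, and suppose that it is successful and that $\varphi$ is positive. By theorems 1 and 2, almost surely all margins tend to infinity. We ask whether $v_t=w_t/\|w_t\|$ converges, putting $v_t=0$ when $w_t=0$.

For exponential tails the limit is known to maximize the least margin [11], [7], [15]. Rapid variation was used for minimizers of the penalized loss in [9]. For convex losses and small steps, [5] identifies the limit of the batch process with that of these minimizers, whenever either exists. The comparison of $v^{*\prime}w_t$ with $\|w_t\|$ in lemma 11 is adapted from that line of work.

We say that $\varphi$ has *index* $\nu\in[0,\infty]$ if

$$\lim_{s\to\infty}\varphi(\kappa s)/\varphi(s)=\kappa^{-\nu}\qquad\text{for every }\kappa>1 .$$

On the closure $\bar S$ of $S$, define the power mean of the margins

$$P_\nu(v)=\Big(\sum_y p(y)(v'y)^{1-\nu}\Big)^{1/(1-\nu)},$$

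extended to the boundary by continuity. For $\nu=1$ it is the weighted geometric mean, and for $\nu=\infty$ it is $\min_y v'y$.

The function $P_\nu$ is concave, positively homogeneous, and positive on $S$. Its maximizers on $\bar S\cap\{\|v\|\le1\}$ therefore form a non-empty convex subset of the unit sphere. So there is exactly one, which we denote by $v^*$.

LEMMA 11. *If $\varphi$ has index $\nu$, then almost surely $v_t\to v^*$.*

*Proof.* We may suppose that $\|y\|\le1$. Put

$$\gamma_t=\sum_y p(y)\varphi(m_t(y)),\qquad \pi_t(y)=\frac{p(y)\varphi(m_t(y))}{\gamma_t},\qquad e_t=\sum_y\pi_t(y)(v^*-v_t)'y .$$

We first show that $\liminf e_t\ge0$. Take a subsequence along which $v_t\to v\in\bar S$ and $\pi_t\to\pi$, and let $e$ be the limit of $e_t$ along it. If $\pi$ is carried by stimuli with $v'y=0$, then $e\ge0$. Otherwise we distinguish three cases, using the monotonicity of $\varphi$ near $+\infty$.

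(a) If $\nu=\infty$, then $\pi$ is carried by the stimuli minimizing $v'y$. Hence $e\ge P_\infty(v^*)-P_\infty(v)\ge0$.

(b) Let $0<\nu<\infty$. Then no $v'y$ vanishes, since such stimuli would carry all of $\pi$. Thus $\pi(y)$ is proportional to $p(y)(v'y)^{-\nu}$. So $e$ is a positive multiple of $\nabla P_\nu(v)'(v^*-v)$, which is non-negative by concavity.

(c) Let $\nu=0$. For some $c\ge0$ we have $\pi(y)=cp(y)$ when $v'y>0$, and $\pi(y)\ge cp(y)$ when $v'y=0$. Hence $e\ge c\,(P_0(v^*)-P_0(v))\ge0$.

Next put $\Gamma_t=\sum_{n<t}\gamma_n$, and consider

$$W(0,t)-\Gamma_t,\qquad \sum_{n<t}\big[(v^*-v_n)'(w_{n+1}-w_n)-\gamma_ne_n\big]. \tag{6}$$

For the batch process both expressions vanish. For the random process they are square integrable martingales, whose increments ultimately have conditional variance at most $4G\gamma_n$. Almost surely, such a martingale converges if the sum of the conditional variances is finite, and is of smaller order than the partial sums if it is infinite [12, chapter 12].

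Since $W(0,t)\to\infty$, it follows that $\Gamma_t\to\infty$ and that both expressions in (6) are $o(\Gamma_t)$. By (1), $\Gamma_t=O(\|w_t\|)$.

Finally, for large $n$,

$$\|w_{n+1}\|-\|w_n\|\le v_n'(w_{n+1}-w_n)+\frac{\|w_{n+1}-w_n\|^2}{2\|w_n\|},$$

and the last term is $o(W(n,n+1))$. Summation gives

$$v^{*\prime}w_t-\|w_t\|\ge\sum_{n<t}\gamma_ne_n-o(\Gamma_t)\ge-o(\|w_t\|).$$

Hence $v^{*\prime}v_t\to1$. q.e.d.

LEMMA 12. *Suppose that $v_t$ converges almost surely for two orthonormal stimuli and $w_0=0$, whatever their probabilities. Then $\varphi$ has an index.*

*Proof.* Put $\Theta(s)=\int_0^s dm/\varphi(m)$ for $s\geq 0$, and let $Z$ be its inverse. Then $Z$ is increasing, unbounded, Lipschitz and ultimately concave. In particular $1\le Z(\kappa t)/Z(t)\le\kappa+o(1)$ for $\kappa>1$.

Let $z_{n+1}=z_n+\eta\varphi(z_n)$, with $\eta>0$. For large $n$, monotonicity gives

$$\Theta(z_{n+1}-1)-\Theta(z_n-1)\le\eta\le\Theta(z_{n+1})-\Theta(z_n).$$

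Hence $z_n=Z(\eta n)+O(1)$. Apply this with $\eta=p_i$ for the batch process, and with $\eta=1$ and the law of large numbers for the random process. In both cases the $i$-th margin at time $t$ is asymptotic to $Z(p_it)$.

The hypothesis now shows that $Z(\kappa t)/Z(t)$ has a limit for every $\kappa>1$. This limit is multiplicative and monotone in $\kappa$, so it equals $\kappa^\mu$ with $0\le\mu\le1$.

If $\mu>0$, inversion gives $\Theta(\kappa s)/\Theta(s)\to\kappa^{1/\mu}$. The derivative of $\Theta$ is ultimately monotone. The monotone density theorem [2, theorem 1.7.2] therefore gives $1/\varphi(s)\sim\Theta(s)/(\mu s)$, and $\varphi$ has index $1/\mu-1$.

If $\mu=0$, then $\Theta(\kappa s)/\Theta(s)\to\infty$ for every $\kappa>1$. For large $s$,

$$\frac1{\varphi(s)}\le\frac{\Theta(\kappa s)}{(\kappa-1)s},\qquad \frac1{\varphi(\kappa^2s)}\ge\frac{\Theta(\kappa^2s)-\Theta(\kappa s)}{(\kappa^2-\kappa)s}.$$

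Thus $\varphi(\kappa^2s)/\varphi(s)\to0$, and the index is $\infty$. q.e.d.

Together with theorem 1, these lemmas settle the convergence of the state.

THEOREM 3. *Suppose that the random process, or the batch process, of a regular trainer is successful.*

*If the gain is terminating, then almost surely $w_t$ converges to a point of the solution space.*

*If the gain is positive, then $w_t/\|w_t\|$ converges almost surely, for every problem and every initial state, if and only if the gain has an index $\nu\in[0,\infty]$. The limit is then the unit vector in $\bar S$ which maximizes the power mean $P_\nu$ of the margins. In particular it depends neither on the initial state nor on the size of the step.*
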